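\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ddb}{i\partial\bar\partial}

\begin{document}

\title{Polynomial-time sampling of the unbiased measure over\\ matrix product states and tree tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Fubini-Study volume is the natural uniform measure on a manifold of tensor network states. It correlates the tensors at different sites, and it was not known whether it can be sampled efficiently. We prove that it can, for matrix product states with open boundaries and for all tree tensor networks. The sampler is a Metropolis algorithm with slightly regularized environments, started from independent Haar unitaries and followed by a rejection step. In exact arithmetic, it reaches total variation distance $\epsilon$ in expected time polynomial in the number of tensor entries and in $\log(1/\epsilon)$, although the exponent we obtain is large. The proof uses Yau's solution of the Calabi conjecture to bound the spectral gap of a compact K\"ahler manifold in terms of an exponential integral of its K\"ahler potentials, with no assumption on curvature. We also obtain a randomized polynomial-time approximation scheme for the partition function of the ensemble, and hence for the degree of every tree tensor network variety.
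\end{abstract}

\maketitle

\textit{Introduction}---
Matrix product states (MPS) \cite{White1992,Schollwock2011} and tree tensor networks \cite{Shi2006} describe weakly entangled many-body states with polynomially many parameters. Random ensembles of them are used to study the typical entanglement, correlations and output statistics of such states \cite{Garnerone2010,Haferkamp2021,Lancien2022,Lami2025}. Most of this work uses the random MPS (RMPS) ensemble, in which every site receives an independent Haar unitary.

The MPS manifold also has a measure of its own. It inherits the Fubini-Study (FS) metric from Hilbert space, and this metric is K\"ahler \cite{Haegeman2014}. Its volume is therefore the Liouville measure of the time-dependent variational principle, which matters whenever the manifold is treated as a classical phase space \cite{Green2016,Leviatan2017,Hallam2019}. Leontica and Green \cite{Leontica2025} showed that this volume differs from the RMPS measure by a product of determinants of the environments. They proposed a Metropolis algorithm for it and observed fast convergence on short chains. They left open how the burn-in time grows with the length and the bond dimension, and how the construction extends to trees.

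The same integral appears in algebraic geometry, since the total volume gives the degree of the tensor train variety \cite{Borovik2025}. Rosana and Schmidt \cite{Rosana2026} derived the volume element for arbitrary bond dimensions along a chain and turned it into an exact combinatorial procedure for the degree. For three sites the degree also counts nonintersecting paths \cite{Hosten2026}. General conditions for rapid mixing on Riemannian manifolds are studied in Ref.~\cite{Capel2026}. We know of no earlier algorithm that provably samples the FS measure, or approximates its normalization, in time polynomial in both the length and the bond dimension.

Here we give both algorithms, for every tree. The main task is to exclude bottlenecks, since the weight is a polynomial of very high degree that couples all sites. We do this with complex geometry. As an illustration, a neck of width $b$ in a complex curve is conformally a cylinder of length of order $\log(1/b)$, so even an exponentially thin neck delays diffusion only polynomially. Theorem~\ref{thm:kahler} gives a bound of this logarithmic kind in any dimension. We apply it to tensor networks in Theorem~\ref{thm:gap}, and derive the two algorithms in Theorems~\ref{thm:sample} and \ref{thm:count}.

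\textit{Tree tensor networks}---
Take a tree with $N$ vertices and root $r$, and write $u\to v$ when $u$ is a child of $v$. Vertex $v$ has a physical leg of dimension $d_v\ge1$ and a bond of dimension $D_v$ to its parent, with $D_r=1$. Let $\mathcal M$ be the manifold of normalized states, up to phase, whose Schmidt rank across each bond $v$ equals $D_v$. We set
\begin{equation}
\begin{gathered}
m_v=d_v\prod_{u\to v}D_u,\qquad k_v=m_v-D_v,\\
n=\sum_v k_vD_v,\qquad P=\sum_v m_vD_v .
\end{gathered}
\end{equation}
Here $n$ is the complex dimension of $\mathcal M$ and $P$ is the number of tensor entries. We assume throughout that $\mathcal M$ is nonempty and $n\ge1$. With $D=\max_vD_v$ and $m=\max_vm_v$ we have $N,D,m\le P$ and $n<P$. An open MPS with local dimension $d$ is a path rooted at its right end, and has $P\le NdD^2$.

In canonical form, the tensor $A_v:\CC^{D_v}\to\CC^{m_v}$ consists of the first $D_v$ columns of a unitary $U_v=(A_v\;A_v^\perp)$. Contracting the subtree below $v$ gives the isometry
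\begin{equation}
V_v=\Big(I_{d_v}\otimes\bigotimes_{u\to v}V_u\Big)A_v ,
\label{eq:contract}
\end{equation}
and the state is $\Psi=V_r$. The environments are computed outwards from the root,
\begin{equation}
\Gamma_r=1,\qquad \Gamma_u=\Tr_{\setminus u}\big(A_v\Gamma_vA_v^\dagger\big)\quad(u\to v),
\label{eq:env}
\end{equation}
where $\Tr_{\setminus u}$ traces out every factor of $\CC^{m_v}$ except the bond $u$. The reduced state of the subtree below $v$ is $V_v\Gamma_vV_v^\dagger$. Tangent vectors are written as $\dot A_v=A_v^\perp x_v$, with $x_v$ a complex $k_v\times D_v$ matrix.

\textit{The measure}---
Let $dU$ be the product of the normalized Haar measures. The normalized volume of the FS metric $ds^2=\|d\Psi\|^2-|\langle\Psi|d\Psi\rangle|^2$ on $\mathcal M$ is
\begin{equation}
d\mu_{FS}=\frac{w\,dU}{\mathcal Z},\qquad w=\prod_v\det(D_v\Gamma_v)^{k_v}.
\label{eq:FS}
\end{equation}
For chains this is the formula of Refs.~\cite{Leontica2025,Rosana2026}, up to a constant. For trees it is part of Lemma~\ref{lem:geometry} below.

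The metric degenerates where an environment loses rank. We regularize it in a way that keeps it K\"ahler. Given weights $c_v\ge0$ with sum $|c|$, define $G_r=c_r$ and
\begin{equation}
G_u=\Tr_{\setminus u}\big(A_vG_vA_v^\dagger\big)+\frac{c_u}{D_u}I\quad(u\to v),
\label{eq:G}
\end{equation}
together with the probability measure
\begin{equation}
d\mu_c=\frac{w_c\,dU}{\mathcal Z_c},\qquad w_c=\prod_v\det(D_vG_v)^{k_v}.
\end{equation}
Taking $c_r=1$ and all other weights zero returns Eq.~\eqref{eq:FS}.

\begin{lemma}\label{lem:geometry}
The tuples of unitaries modulo gauge form a compact connected complex manifold $X$ of dimension $n$, which contains $\mathcal M$ as an open subset of full measure. For positive weights,
\begin{equation}
ds_c^2=\sum_v\Tr\big(x_vG_vx_v^\dagger\big)
\label{eq:metric}
\end{equation}
is a K\"ahler metric on $X$ with normalized volume $\mu_c$. With $G_v=\Gamma_v$ it is the FS metric on $\mathcal M$, and Eq.~\eqref{eq:FS} holds. Moreover,
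\begin{equation}
\big(\min_vc_v\big)^n\le w_c\le|c|^n,\qquad \mathcal Z_c\le|c|^n\mathcal Z .
\label{eq:bounds}
\end{equation}
\end{lemma}

The proof is in Sec.~\ref{sec:geometry} of the Supplementary Material. The last inequality will let us remove the regularization by rejection.

\textit{Spectral gap}---
For a K\"ahler metric $ds^2=g_{a\bar b}\,dz^ad\bar z^b$ we write $\omega=ig_{a\bar b}\,dz^a\wedge d\bar z^b$ and $\Box=g^{a\bar b}\partial_a\partial_{\bar b}$. The Laplace-Beltrami operator is $4\Box$. A \emph{potential} will mean a smooth real function $\psi$ with
\begin{equation}
\omega+\ddb\psi>0,\qquad \max\psi=0 .
\end{equation}
We use Yau's theorem \cite{Yau1978}: on a compact connected K\"ahler manifold of dimension $n$, for every smooth $F>0$ with $\int F\omega^n=\int\omega^n$ there is a potential satisfying
\begin{equation}
(\omega+\ddb\psi)^n=F\omega^n .
\label{eq:yau}
\end{equation}

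\begin{theorem}\label{thm:kahler}
Let $\mu$ be the normalized volume of a compact connected K\"ahler manifold of positive dimension. Suppose that $\alpha>0$ and that
\begin{equation}
\int e^{-\alpha\psi}\,d\mu\le2^K
\label{eq:alpha}
\end{equation}
for every potential $\psi$. Then the smallest nonzero eigenvalue of $-\Box$ satisfies $\lambda\ge\alpha/(K+1)$.
\end{theorem}

\begin{proof}
Take a real eigenfunction, $\Box f=-\lambda f$. It takes both signs. After changing its sign if necessary, the set $S=\{f>0\}$ has $0<\mu(S)\le1/2$. We can then multiply $f$ by a positive constant so that $\int_Se^fd\mu=1$.

Fix $\eta>0$. The open set $\{0<f<\eta\}$ is nonempty, so the integral of $e^f$ over the compact set $S_\eta=\{f\ge\eta\}$ is less than one. Hence there is a smooth $F>0$ with $\int Fd\mu=1$ and $F>e^f$ on $S_\eta$. Let $\psi$ solve Eq.~\eqref{eq:yau}, and let $t_a>-1$ be the eigenvalues of $\ddb\psi$ relative to $\omega$. Then
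\begin{equation}
\Box\psi=\sum_at_a\ge\sum_a\ln(1+t_a)=\ln F .
\end{equation}
It follows that $\Box(\psi+f/\lambda)\ge\ln F-f>0$ on $S_\eta$. The maximum of $\psi+f/\lambda$ is therefore attained outside $S_\eta$, and is at most $\eta/\lambda$.

Put $p=\alpha/\lambda$. We have shown that $pf\le p\eta-\alpha\psi$ everywhere. Using Eq.~\eqref{eq:alpha} and letting $\eta\to0$ gives $\int e^{pf}d\mu\le2^K$. If $p\le1$ we are done, since $K\ge0$. Otherwise H\"older's inequality gives
\begin{equation}
1=\Big(\int_Se^fd\mu\Big)^p\le\mu(S)^{p-1}2^K\le2^{K+1-p},
\end{equation}
so $p\le K+1$.
\end{proof}

Integrals of the type \eqref{eq:alpha} define Tian's $\alpha$-invariant \cite{Tian1987}. Comparison with an auxiliary Monge-Amp\`ere equation is a method developed in Refs.~\cite{ChenCheng2021,GuoPhongTong2023}. It has been used to obtain Green's function and eigenvalue bounds without curvature assumptions \cite{GuoPhongSturm2022,GPSS2023,GuedjTo2024}, with constants that depend on the dimension. For an algorithm we need two further features of Theorem~\ref{thm:kahler}: the dimension does not appear, and the integral enters only through its logarithm. An estimate that loses an exponential factor is then good enough.

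\begin{lemma}\label{lem:alpha}
For positive weights with $|c|\le2$, every potential of the metric \eqref{eq:metric} satisfies $\int e^{-\psi/8}\,dU\le2^{4P}$.
\end{lemma}

Section~\ref{sec:alpha} reduces this to an inequality for subharmonic functions of one variable. Now suppose that $w_c/\mathcal Z_c\le B^n$ for some $B\ge2$. Theorem~\ref{thm:kahler} applies with $\alpha=1/8$ and $K=4P+n\log_2B$. Since $n<P$, we obtain
\begin{equation}
\Var_{\mu_c}(f)\le2P(4+\log_2B)\int|\nabla f|_c^2\,d\mu_c
\label{eq:poincare}
\end{equation}
for all $C^1$ functions on $X$, where the gradient is taken in the metric \eqref{eq:metric}.

\begin{theorem}\label{thm:gap}
On every tree tensor network manifold $\mathcal M$, every smooth real function $f$ of the state satisfies
\begin{equation}
\Var_{\mu_{FS}}(f)\le2P(5+\log_2N)\int|\nabla f|^2d\mu_{FS},
\end{equation}
where $\nabla$ is the FS gradient along $\mathcal M$.
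\end{theorem}

\begin{proof}
Equation~\eqref{eq:bounds} with all weights equal to $1/N$ gives $\mathcal Z\ge N^{-n}$. Now take $c_r=1$ and $c_v=\theta\in(0,1/N]$ for $v\ne r$. Then $G_v\ge\Gamma_v$, so $\mathcal Z_c\ge\mathcal Z$ and $|\nabla f|_c\le|\nabla f|$. Equation~\eqref{eq:poincare} holds with $B=2N$. Let $\theta\to0$, using that $w_c\to w$ uniformly and that $|\nabla f|$ is bounded.
\end{proof}

\textit{Sampling}---
Choose the weights $c_r=1$ and $c_v=\theta$ for $v\ne r$, and a step size $\delta$, with
\begin{equation}
\theta=\frac1{nN},\qquad \delta=\frac12\sqrt{\theta^3/D}.
\label{eq:params}
\end{equation}
One run of the algorithm has three steps.
\begin{enumerate}
\item Draw independent Haar unitaries $U_v$.
\item Make $t$ sweeps through the vertices in a fixed order. At vertex $v$, do nothing with probability $1/2$. Otherwise propose $U_v'=U_ve^{i\delta H}$ and accept with probability $\min(1,w_c'/w_c)$. Here $H$ is a fresh random Hermitian matrix with density proportional to $(1-\|H\|_2^2)^2$ on the Hilbert-Schmidt unit ball.
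\item Output $\Psi$ with probability $w/w_c$. Otherwise start a new run.
\end{enumerate}
The components of $H$ in an orthonormal basis can be taken as the first $m_v^2$ coordinates of a uniform unit vector in $\mathbb R^{m_v^2+6}$. The first two steps are a lazy version of the algorithm of Ref.~\cite{Leontica2025}, with a specific proposal and with $G_v$ in place of $\Gamma_v$. We treat arithmetic, matrix exponentials and random real variables as exact. Each update then takes polynomially many operations in $P$.

\begin{theorem}\label{thm:sample}
For any tree tensor network and $0<\epsilon<1$, let
\begin{equation}
\tau=10^6\,Pm^2D^2N^3\theta^{-4}\log_2(2/\theta)
\label{eq:tau}
\end{equation}
and take $t\ge\tau\,[\,n\ln(2/\theta)+2\ln(10/\epsilon)\,]$. Then each run produces an output with probability at least $1/4$, and the law of the output is within total variation distance $\epsilon$ of $\mu_{FS}$.
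\end{theorem}

Since $\tau=O(P^{16}\log P)$, the expected running time is polynomial in $P$ and $\log(1/\epsilon)$. For MPS it is polynomial in $N$, $d$, $D$ and $\log(1/\epsilon)$.

\begin{proof}
Proposition~\ref{prop:mix} in Sec.~\ref{sec:mix} converts Eq.~\eqref{eq:poincare} into a convergence rate for the sweeps. It shows that the law after step 2 is within $\epsilon/10$ of $\mu_c$. Applied to an exact sample of $\mu_c$, step 3 outputs an exact sample of $\mu_{FS}$, because $w\le w_c$. By Eq.~\eqref{eq:bounds}, it does so with probability
\begin{equation}
\mathcal Z/\mathcal Z_c\ge(1+N\theta)^{-n}\ge1/e .
\label{eq:accept}
\end{equation}
The actual probability of an output is thus at least $1/e-\epsilon/10>1/4$. Conditioning on an output multiplies the error $\epsilon/10$ by at most $2e<10$.
\end{proof}

The same Markov chain works for other weights. By lowering the weights and removing the vertices one at a time, we can express $\mathcal Z$ as a product of averages that are easy to estimate. This is the usual reduction of counting to sampling \cite{Jerrum1986,Dyer1991}, and we carry it out in Sec.~\ref{sec:count}.

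\begin{theorem}\label{thm:count}
For any tree tensor network and $0<\epsilon,\eta<1$, a randomized algorithm computes $\mathcal Z$ to relative error $\epsilon$ with probability at least $1-\eta$. It uses a number of exact operations polynomial in $P$, $1/\epsilon$ and $\log(1/\eta)$. The same holds for the degree of the projective variety $\overline{\mathcal M}$, which is
\begin{equation}
\deg\overline{\mathcal M}=n!\,\mathcal Z\prod_v\Big[D_v^{-k_vD_v}\prod_{j=0}^{D_v-1}\frac{j!}{(k_v+j)!}\Big].
\label{eq:degree}
\end{equation}
\end{theorem}

\textit{Discussion}---
The correlations between sites in the FS ensemble do not make it computationally hard. On any tree, the FS average of a bounded and efficiently computable quantity can be estimated to inverse polynomial accuracy in polynomial time. This includes entanglement entropies across bonds and moments of local expectation values. The Monge-Amp\`ere equation is used only in the analysis, and the algorithm never solves it.

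Our exponents are large, and we made little attempt to reduce them. Theorem~\ref{thm:gap} is also likely to be far from sharp, since on the full projective space the gap grows with the dimension. A gap growing with $D$ would give concentration of measure for the FS ensemble, which our bound does not. The regularization is used in an essential way when we pass from diffusion to finite steps, so we do not bound the burn-in time of the chain with $\theta=0$.

Theorem~\ref{thm:kahler} itself makes no reference to trees. The tree supplies a smooth compact model of the manifold, parametrized by unitaries, and a regularization that costs only a constant factor in volume. Finding substitutes for these in periodic MPS or PEPS remains open.

\onecolumngrid

\begin{center}\textbf{Supplementary Material}\end{center}

\section{Geometry of the regularized measure}\label{sec:geometry}

In this section we prove Lemma~\ref{lem:geometry} and Eq.~\eqref{eq:degree}. For later use we also allow any forest obtained from the tree by deleting roots one after another. The remaining vertices keep their dimensions, so a root $v$ may have an open leg with $D_v>1$, and we set $G_v=c_vI/D_v$ there. Only the statements involving $\mathcal M$ or $\mathcal Z$ require the original tree.

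\subsection*{The compact manifold}

Let $\mathcal H_v$ be the Hilbert space of the subtree below $v$, including $v$. Define $X$ as the set of families of subspaces $L_v\subset\mathcal H_v$ with
\begin{equation}
\dim L_v=D_v,\qquad L_v\subset\CC^{d_v}\otimes\bigotimes_{u\to v}L_u .
\label{eq:tower}
\end{equation}
Forgetting the subspace at a root $v$ makes $X$ a holomorphic bundle over the corresponding space for the remaining forest. Its fiber is the Grassmannian $\mathrm{Gr}(D_v,m_v)$. By induction, $X$ is a compact connected complex manifold of dimension $\sum_vk_vD_v$.

A tuple of unitaries defines a point of $X$ by taking $L_v$ to be the range of $V_v$. This map is a surjective submersion. Its fibers are the orbits of the gauge transformations
\begin{equation}
U_v\mapsto\Big(I_{d_v}\otimes\bigotimes_{u\to v}g_u^\dagger\Big)U_v\,\diag(g_v,g_v'),\qquad g_v\in U(D_v),\quad g_v'\in U(k_v).
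\label{eq:gauge}
\end{equation}
We identify functions on $X$ with gauge-invariant functions of the unitaries. The weights $w$ and $w_c$ are examples. Under $dU$, each $L_v$ is uniform in its Grassmannian once the subspaces below it have been chosen.

For $\Psi\in\mathcal M$, the supports of its reduced states satisfy Eq.~\eqref{eq:tower}, and they form the only point of $X$ with $L_r=\CC\Psi$. This identifies $\mathcal M$ with the subset of $X$ on which every $\Gamma_v$ is invertible. The complement is defined by the vanishing of minors of $\Psi$. As $\mathcal M$ is nonempty, the complement is a proper analytic subset and has measure zero.

\subsection*{Metric and volume}

Let $W_v$ be a matrix whose columns form a local holomorphic frame of $L_v$. The form
\begin{equation}
\omega_v=\ddb\ln\det\big(W_v^\dagger W_v\big)
\end{equation}
does not depend on the frame, and is smooth, closed and semipositive on $X$. It is the pullback of the standard K\"ahler form of the Grassmannian of $\mathcal H_v$. The squared length that it assigns to a tangent vector is $\|(I-V_vV_v^\dagger)\dot V_v\|_2^2$. In particular $\omega_r$ gives the FS metric.

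Take $\dot A_u=A_u^\perp x_u$. By the product rule, $\dot V_v$ is a sum of terms $\dot V_v^{(u)}$, one for each vertex $u$ in the subtree below $v$. The range of $\dot V_v^{(u)}$ lies in $L_u^\perp$ tensored with the remaining physical legs. The range of $V_v$ lies in $L_u$ tensored with those legs, and so does the range of $\dot V_v^{(u')}$ whenever $u'$ is outside the subtree below $u$. Of two distinct vertices, at least one is outside the subtree of the other. The terms $\dot V_v^{(u)}$ therefore have ranges orthogonal to each other and to $L_v$. Contracting the isometries gives
\begin{equation}
\|(I-V_vV_v^\dagger)\dot V_v\|_2^2=\sum_u\Tr\big(x_u\Gamma_u^{(v)}x_u^\dagger\big),
\end{equation}
where $\Gamma_u^{(v)}$ is obtained by running the recursion \eqref{eq:env} downwards from $\Gamma_v^{(v)}=I$. By linearity of that recursion, the closed form
\begin{equation}
\omega_c=\sum_v\frac{c_v}{D_v}\,\omega_v
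\end{equation}
corresponds to the metric \eqref{eq:metric}. For positive weights this metric is positive for every nonzero $(x_v)$. By a dimension count the $x_v$ are then complex linear coordinates on the tangent space of $X$, and $\omega_c$ is K\"ahler.

Compare this with the reference metric $\sum_v\Tr x_vx_v^\dagger$. Each of the $k_v$ rows of $x_v$ contributes a factor $\det G_v$ to the ratio of the volume elements. For the reference metric, forgetting a root is a Riemannian submersion whose fibers are standard Grassmannians. Its volume measure is therefore the image of $dU$ multiplied by $\prod_v\mathrm{Vol}\,\mathrm{Gr}(D_v,m_v)$. Hence
\begin{equation}
d\mathrm{Vol}_c=w_c\,dU\prod_vD_v^{-k_vD_v}\,\mathrm{Vol}\,\mathrm{Gr}(D_v,m_v),\qquad
\mathrm{Vol}\,\mathrm{Gr}(D_v,m_v)=\pi^{k_vD_v}\prod_{j=0}^{D_v-1}\frac{j!}{(k_v+j)!}.
\label{eq:volume}
\end{equation}
This holds for all nonnegative weights, so it also proves Eq.~\eqref{eq:FS}. By Wirtinger's theorem, an $n$-dimensional projective variety has FS volume equal to $\pi^n/n!$ times its degree \cite{GriffithsHarris}. This gives Eq.~\eqref{eq:degree}.

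\subsection*{The cost of regularization}

We have $G_v\ge c_vI/D_v$. The trace of $G_v$ is the sum of the weights of $v$ and its ancestors, so it is at most $|c|$. These facts and the arithmetic-geometric mean inequality give the pointwise bounds in Eq.~\eqref{eq:bounds}.

For the bound on $\mathcal Z_c$, fix $v\ne r$ and vectors $\chi_1,\dots,\chi_{D_v}$ on the physical legs outside the subtree below $v$. The partial inner products $\langle\chi_j|\Psi\rangle$ lie in $L_v$, so
\begin{equation}
\Psi^{\otimes D_v}\mapsto\langle\chi_1|\Psi\rangle\wedge\dots\wedge\langle\chi_{D_v}|\Psi\rangle
\end{equation}
is a holomorphic section of the line bundle $(L_r^*)^{\otimes D_v}\otimes\det L_v$ over $X$. It is not identically zero if the $\chi_j$ are Schmidt vectors of some state in $\mathcal M$. The first Chern class of this bundle is represented by $(D_v\omega_r-\omega_v)/2\pi$. The Poincar\'e-Lelong formula \cite{GriffithsHarris} then says that, for any closed $(n-1,n-1)$-form $\Theta$, the integral $\int_X(D_v\omega_r-\omega_v)\wedge\Theta$ equals $2\pi$ times the integral of $\Theta$ over the zero divisor of the section. This is nonnegative when $\Theta$ is a product of closed semipositive $(1,1)$-forms. Since
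\begin{equation}
|c|\,\omega_r-\omega_c=\sum_{v\ne r}\frac{c_v}{D_v}\big(D_v\omega_r-\omega_v\big),
\end{equation}
we conclude that
\begin{equation}
|c|^n\int_X\omega_r^n-\int_X\omega_c^n=\sum_{j=0}^{n-1}\int_X\big(|c|\,\omega_r-\omega_c\big)\wedge\big(|c|\,\omega_r\big)^j\wedge\omega_c^{\,n-1-j}\ge0 .
\end{equation}
By Eq.~\eqref{eq:volume}, this is $\mathcal Z_c\le|c|^n\mathcal Z$.

\section{Exponential integrability of potentials}\label{sec:alpha}

Here we prove Lemma~\ref{lem:alpha}, for trees and forests alike.

\subsection*{One variable}

Let $\phi$ be smooth and subharmonic on $\CC\setminus\{0\}$, with $\phi(z)\le4\ln\max(1,|z|)$. We claim that
\begin{equation}
\int_0^{2\pi}e^{-\phi(e^{is})/8}\,\frac{ds}{2\pi}\le3\,e^{-\phi(1)/8}.
\label{eq:circle}
\end{equation}
Being bounded above near the origin, $\phi$ extends to a subharmonic function on $\CC$. The Riesz-Hadamard representation of subharmonic functions of logarithmic growth \cite{HaymanKennedy} gives
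\begin{equation}
\phi(z)=\text{const}+\int\ln\kappa(z,a)\,d\sigma(a),\qquad \kappa(z,a)=\frac{|z-a|}{\max(1,|a|)},
\end{equation}
where $\sigma$ is a positive measure of mass at most $4$. The claim is trivial if $\sigma=0$, so let $\hat\sigma$ be $\sigma$ normalized to mass one. On the unit circle,
\begin{equation}
|\sin(s-\arg a)|\le\kappa(e^{is},a)\le2 ,
\end{equation}
with any value of $\arg a$ when $a=0$. The upper bound gives $\phi(1)-\phi(e^{is})\le4\int\ln[2/\kappa(e^{is},a)]\,d\hat\sigma(a)$. By Jensen's inequality and the lower bound,
\begin{equation}
e^{[\phi(1)-\phi(e^{is})]/8}\le\int\Big(\frac{2}{|\sin(s-\arg a)|}\Big)^{1/2}d\hat\sigma(a).
\end{equation}
The mean of $|\sin s|^{-1/2}$ is at most $2$, because $\sin s\ge2s/\pi$ on $[0,\pi/2]$. Since $2\sqrt2<3$, Eq.~\eqref{eq:circle} follows.

\subsection*{All the unitaries}

Let $\psi$ be a potential for $\omega_c$, and let $U^0$ be a tuple at which $\psi=0$. Fix unitaries $Q_v\in U(m_v)$, and let $z=(z_v)$ be a list of $M=\sum_vm_v\le P$ nonzero complex numbers. Use the first $D_v$ columns of
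\begin{equation}
U_v^0\,Q_v\diag(z_v)\,Q_v^\dagger
\label{eq:torus}
\end{equation}
in place of $A_v$ in Eq.~\eqref{eq:contract}. The resulting matrices $W_v(z)$ are injective and holomorphic in $z$, so their ranges define a holomorphic map $z\mapsto L(z)\in X$. Set
\begin{equation}
\phi(z)=\psi(L(z))+\sum_v\frac{c_v}{D_v}\ln\det\big(W_v(z)^\dagger W_v(z)\big).
\end{equation}
Then $\ddb\phi$ is the pullback of $\omega_c+\ddb\psi$, so $\phi$ is subharmonic in each variable. On the torus where all entries of $z$ have modulus one, every $W_v$ is an isometry and $\phi=\psi(L(z))$. In particular $\phi(1,\dots,1)=0$.

Let one entry $\zeta$ vary, keeping the others on the unit circle. Then $\|W_v\|\le\max(1,|\zeta|)$ for all $v$. Since $\psi\le0$ and $|c|\le2$, we get $\phi\le4\ln\max(1,|\zeta|)$. We can therefore apply Eq.~\eqref{eq:circle} to the $M$ variables in turn. Each application replaces one variable by $1$ at the cost of a factor $3$. The average of $e^{-\psi(L(z))/8}$ over the torus is thus at most $3^M$, for every choice of the $Q_v$.

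By Weyl's integration formula, the matrix \eqref{eq:torus} is Haar distributed if $Q_v$ is Haar distributed and $z_v$ independently has density $|\Delta(z_v)|^2/m_v!$ relative to the uniform measure on the torus. Here $\Delta$ is the Vandermonde determinant. Hadamard's inequality bounds this density by $m_v^{m_v}/m_v!\le e^{m_v}$. Hence
\begin{equation}
\int e^{-\psi/8}\,dU\le(3e)^M\le2^{4P}.
\end{equation}

\section{Convergence of the Metropolis sweeps}\label{sec:mix}

We prove the convergence bound for general weights and for the forests of Sec.~\ref{sec:geometry}. The symbols $N,n,D,m,P$ keep their values for the original tree, and are used only as upper bounds.

\begin{proposition}\label{prop:mix}
Let $0<\theta\le1/(nN)$, and suppose that $c_v\ge\theta$ for all $v$ and $|c|\le2$. Put $\delta=\frac12\sqrt{\theta^3/D}$ and define $\tau$ by Eq.~\eqref{eq:tau}. After $t$ sweeps started from independent Haar unitaries, the total variation distance to $\mu_c$ is at most $(2/\theta)^{n/2}e^{-t/2\tau}$.
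\end{proposition}

If $X$ is a point then $w_c=1$ and there is nothing to prove. Otherwise $\theta^n\le w_c\le2^n$, so Eq.~\eqref{eq:poincare} holds with $B=2/\theta$. Writing $\ell=\log_2(2/\theta)\ge1$, we have
\begin{equation}
\Var(f)\le10P\ell\int|\nabla f|_c^2\,d\mu_c .
\label{eq:poincare2}
\end{equation}
In this section, variances, norms and inner products of functions refer to $\mu_c$.

Let $T_v$ be the transition operator of the update at $v$. The proposal is symmetric with respect to Haar measure and the update is lazy, so $T_v$ is self-adjoint with $0\le T_v\le1$. The law of $H$ is invariant under conjugation, so $T_v$ commutes with the transformations \eqref{eq:gauge}. We put $\mathcal E_v(f)=\langle f,(1-T_v)f\rangle$. Below, $f$ is any bounded, real, gauge-invariant function.

\subsection*{One step changes the weight very little}

Suppose that $A_v$ is replaced by an isometry $A_v'=A_v+E$ with $\|E\|\le\delta$, as happens in a proposal. Then
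\begin{equation}
A_v'G_vA_v'^\dagger\le(1+\theta)A_vG_vA_v^\dagger+(1+\theta^{-1})EG_vE^\dagger .
\end{equation}
The last term is positive and has trace at most $(2/\theta)\,2\delta^2=\theta^2/D$. For a child $u$ of $v$, its partial trace is therefore at most $\theta c_uI/D_u$, which gives $G_u'\le(1+\theta)G_u$. The recursion \eqref{eq:G} passes this inequality on to all further descendants, and the other environments do not change. Exchanging the roles of $A_v$ and $A_v'$ and using $(1+\theta)^n\le e^{1/N}$, we find
\begin{equation}
e^{-1/N}\le w_c'/w_c\le e^{1/N}.
\label{eq:step}
\end{equation}

\subsection*{From gradients to finite steps}

We smooth $f$ at the scale $\delta$. Let $R_v=e^{i\delta H_v}$ be independent random unitaries whose density with respect to Haar measure is proportional to $(1-\|H_v\|_2^2)^2$ for $\|H_v\|_2\le1$ and zero elsewhere. This density is $C^1$ and invariant under conjugation. It differs from the proposal only by the Jacobian of the exponential map. If $h_a$ are the eigenvalues of $H_v$, that Jacobian is proportional to
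\begin{equation}
J=\prod_{a<b}\Big[\frac{\sin(\delta(h_a-h_b)/2)}{\delta(h_a-h_b)/2}\Big]^2,\qquad
1\ge J\ge1-\frac{\delta^2}{12}\sum_{a<b}(h_a-h_b)^2\ge1-\frac{m\delta^2}{12}\ge\frac12 ,
\end{equation}
where the last step uses $m\le n+D$. So the law of $R_v$ is at most twice the law of the proposed rotation. Define
\begin{equation}
\bar f(U)=\EE_Rf(UR),\qquad q(U)=\EE_R\big[f(UR)-f(U)\big]^2,\qquad \mathcal Q=\int q\,d\mu_c ,
\end{equation}
where $UR=(U_vR_v)_v$. The function $\bar f$ is gauge invariant and $C^1$, and $\|f-\bar f\|^2\le\mathcal Q$.

Differentiate along $U_ve^{isY_v}$, with $Y_v$ Hermitian. By invariance of Haar measure, the derivative can be moved onto the density of $R$. Under $R_v\mapsto e^{-isY_v}R_v$, the derivative of $\|H_v\|_2^2$ at $s=0$ is $-2\Tr(Y_vH_v)/\delta$. Hence
\begin{equation}
\frac{d}{ds}\bar f(Ue^{isY})\Big|_{s=0}=\EE_R\Big\{\big[f(UR)-f(U)\big]\sum_v\xi_v\Big\},\qquad
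\xi_v=\frac{4\Tr(Y_vH_v)}{\delta\,(1-\|H_v\|_2^2)} .
\end{equation}
We could subtract $f(U)$ because each $\xi_v$ is odd in $H_v$ and so has mean zero. The average of $(1-\|H\|_2^2)^2$ over the unit ball in dimension $m_v^2$ is $8/[(m_v^2+2)(m_v^2+4)]$. The average of $[\Tr(Y_vH)]^2$ over that ball is at most $\|Y_v\|_2^2/m_v^2$. Therefore
\begin{equation}
\EE\,\xi_v^2\le2\cdot\frac{16}{\delta^2}\cdot\frac{\|Y_v\|_2^2}{m_v^2}\cdot\frac{(m_v^2+2)(m_v^2+4)}8\le\frac{60m^2}{\delta^2}\|Y_v\|_2^2 .
\end{equation}
A tangent vector $(x_v)$ of $X$ is generated by
\begin{equation}
iY_v=\begin{bmatrix}0&-x_v^\dagger\\x_v&0\end{bmatrix},\qquad
\sum_v\|Y_v\|_2^2=2\sum_v\|x_v\|_2^2\le\frac{2D}\theta\,ds_c^2 .
\end{equation}
The $\xi_v$ are independent, so the Cauchy-Schwarz inequality gives
\begin{equation}
|\nabla\bar f|_c^2\le\frac{2D}{\theta}\cdot\frac{60m^2}{\delta^2}\,q=480\,m^2D^2\theta^{-4}q .
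\end{equation}
Applying Eq.~\eqref{eq:poincare2} to $\bar f$, we obtain
\begin{equation}
\Var(f)\le2\Var(\bar f)+2\|f-\bar f\|^2\le10^4\,P\ell\,m^2D^2\theta^{-4}\,\mathcal Q .
\label{eq:varQ}
\end{equation}

Next apply the rotations $R_v$ one at a time. This writes $f(UR)-f(U)$ as a sum of at most $N$ single-vertex increments. If $U$ has law $\mu_c$, then by Eq.~\eqref{eq:step} the law of each intermediate tuple is at most $e\,\mu_c$. The Cauchy-Schwarz inequality gives
\begin{equation}
\mathcal Q\le eN\sum_v\int\EE_{R_v}\big[f(UR_v)-f(U)\big]^2d\mu_c ,
\end{equation}
where $UR_v$ means that only vertex $v$ is rotated. The form $\mathcal E_v(f)$ is half the mean squared change of $f$ in one stationary update at $v$. A proposal is made with probability $1/2$, its law is at least half that of $R_v$, and it is accepted with probability at least $1/e$. Each integral above is therefore at most $8e\,\mathcal E_v(f)$, and
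\begin{equation}
\mathcal Q\le8e^2N\sum_v\mathcal E_v(f)\le60N\sum_v\mathcal E_v(f).
\label{eq:QE}
\end{equation}

\subsection*{From single updates to sweeps}

The last step is a telescoping argument of the kind used for the detectability lemma \cite{Anshu2016}. Number the vertices in the order of the sweep. Put $f_0=f$ and $f_v=T_vf_{v-1}$, let $f'$ be the last of these functions, and set $a_v=\mathcal E_v(f_{v-1})^{1/2}$. Since $(1-T_v)^2\le1-T_v\le1-T_v^2$, we have
\begin{equation}
\|f_v-f_{v-1}\|^2\le a_v^2\le\|f_{v-1}\|^2-\|f_v\|^2 .
\end{equation}
The seminorm $\mathcal E_v^{1/2}$ is bounded by $\|\cdot\|$, so $\mathcal E_v(f)^{1/2}\le a_v+\|f-f_{v-1}\|\le\sum_{u\le v}a_u$. Squaring and summing gives
\begin{equation}
\sum_v\mathcal E_v(f)\le N^2\sum_ua_u^2\le N^2\big(\|f\|^2-\|f'\|^2\big).
\end{equation}
Together with Eqs.~\eqref{eq:varQ} and \eqref{eq:QE}, this shows that $\|f'\|^2\le(1-1/\tau)\|f\|^2$ whenever $f$ has mean zero.

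Let $1+f$ be the density of the chain relative to $\mu_c$. By self-adjointness, a sweep replaces $f$ by $f'$. Initially $1+f=\mathcal Z_c/w_c$, which is gauge invariant and bounded by $(2/\theta)^n$, so $\|f\|^2\le(2/\theta)^n$. The total variation distance is at most $\|f\|$, and Proposition~\ref{prop:mix} follows.

\section{Estimating the partition function}\label{sec:count}

We now prove Theorem~\ref{thm:count}. Start with $c_r=1$ and $c_v=\theta=1/(nN)$ for $v\ne r$. The ratio $\mathcal Z/\mathcal Z_c$ is the $\mu_c$-average of $w/w_c\in[0,1]$, and it is at least $1/e$ by Eq.~\eqref{eq:accept}. Now choose a root $v$ of the current forest and perform the following two operations.
\begin{enumerate}
\item While $c_v>\theta/(nD)$, divide $c_v$ by $1+1/n$. The environments are linear and increasing in the weights, so each division gives $G_u'\le G_u\le(1+1/n)G_u'$ for all $u$. The new weight $w'$ therefore satisfies $1/e\le w'/w_c\le1$. The $\mu_c$-average of this ratio is the new partition function divided by the old one.
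\item Delete $v$. Its own factor in $w_c$ is the constant $c_v^{k_vD_v}$. Its contribution to the environment of a child $u$ is at most $c_vI\le c_uI/(nD_u)$. Again $G_u'\le G_u\le(1+1/n)G_u'$ at every remaining vertex. The weight $w'$ of the smaller forest thus satisfies $1/e\le c_v^{k_vD_v}w'/w_c\le1$. The $\mu_c$-average of this ratio is the quotient of the two partition functions times the known constant $c_v^{k_vD_v}$.
\end{enumerate}
Repeat until the forest is empty, at which point the partition function equals one. This expresses $\mathcal Z$ as a known constant times a product of $s=O(Nn\log P)$ averages. Each is the mean of an efficiently computable function with values in $[0,1]$, and each mean is at least $1/e$.

All the weights that occur satisfy $|c|\le2$ and $c_u\ge\theta'=\theta/(2nD)$. Proposition~\ref{prop:mix}, used with $\theta'$ in place of $\theta$, samples each of these measures within total variation distance $\epsilon/(12s)$ in polynomial time. By Hoeffding's inequality, $O(s^2\epsilon^{-2}\log(2s/\eta))$ independent samples per average determine all $s$ averages to additive error $\epsilon/(6s)$, with probability at least $1-\eta$. Each relative error is then at most $\epsilon/(2s)$, so the product has relative error at most $\epsilon$. Equation~\eqref{eq:degree} gives the degree to the same relative accuracy.

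\end{document}
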